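# EVaR Optimization with an Unknown Confidence Level: Sharp Asymptotic Ratios for MDPs of Bounded Span

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the entropic value-at-risk (EVaR) at confidence level $\alpha$ protects a policy against model errors of Kullback-Leibler (KL) size $\ln(1/\alpha)$. This size is rarely known, and a policy tuned to one level can be very poor at another. This paper asks how well a single policy can do across levels in a finite Markov decision process (MDP) with a known nominal kernel and costs in $[0,1]$. We measure a policy by its premium, the excess of its EVaR over the optimal expected cost. For every discounted MDP and every $\varepsilon\in(0,1]$, we construct one policy whose premium is at most $e/(e-1)+\varepsilon$ times the optimal premium, plus $O(D\varepsilon^{-3}(\ln\ln(1/\alpha))^3)$, at all levels below a threshold that depends only on $\varepsilon$. Here $D\ge1$ bounds the span of the entropic value functions, and it is independent of the horizon under a mixing or a reachability condition. For a finite undiscounted horizon, the factor is $2$. Neither factor can be lowered, even with two states and two actions. Both upper bounds follow from a characterization, up to errors of the same kind, of all EVaR curves that one policy can attain.

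## I. Introduction

Risk-sensitive reinforcement learning (RL) has two aims: to control the variability of the cost, and to limit the damage done by an inaccurate model. The *entropic value-at-risk* (EVaR) [1] serves both. At confidence level $\alpha$, it is the largest expected cost over all distributions within Kullback-Leibler (KL) divergence $\ln(1/\alpha)$ of the nominal one. For this reason, Ni and Lai [2] proposed it as an objective for Markov decision processes (MDPs). Following [3], they put the confidence level $y$ into the state and update it by $y\leftarrow y\xi$, where $\xi$ is a worst-case likelihood ratio.

Hau et al. [4] showed that the decomposition behind this update is inexact, and we do not use it. For a given level, EVaR can instead be optimized by a search over entropic risk problems [5], each of which is solved by dynamic programming [6]. Marthe et al. [7] compute the whole front of policies that are optimal for some entropic parameter. These methods give one policy for each level, and the user has to choose among them. The robust interpretation makes that choice difficult, because the right level is set by the size of the model error, which is unknown. The choice also matters: in the experiments of [2], different levels produce different paths.

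This raises the question of whether one policy can compete with the best policy for each level. Such a policy would be robust without being told how wrong the model is. Ganguly and Křetínský [8] let the radius of a Wasserstein ambiguity set depend on the agent's belief. Goel et al. [9] meet two robustness criteria with one controller in linear systems. Shimkin [10] studies the extremal large deviation rates of controlled i.i.d. processes. To our knowledge, no earlier work compares one policy with the optimal EVaR of an MDP across levels.

In this paper, we answer the question for MDPs whose value functions have bounded span. We compare *premiums*, that is, EVaR values minus the optimal expected cost. Each upper bound below holds up to an arbitrarily small relative loss, a shift of the level, and an additive term proportional to the span. Given the span, none of these corrections depends on the horizon or on the numbers of states and actions.

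We begin with a simple policy that reverses the update of [2]. It divides the level by $\xi$, so it becomes more cautious as evidence against the nominal model accumulates. It is within a factor $2$ of optimal. We then characterize the curves $\alpha\mapsto\mathrm{EVaR}_\alpha$ that a single policy can attain. The entropic risk of every partial sum of costs is convex in the temperature parameter, and we show that this is the only obstruction to combining the optimal performances at different temperatures. From this characterization we obtain the factor $e/(e-1)\approx1.58$ for discounted MDPs. Finally, we prove that $e/(e-1)$ is optimal under discounting and that $2$ is optimal for a finite horizon. In both cases we determine the full trade-off between the factor and the level of the benchmark.

Several ideas come from elsewhere. The constants $2$ and $e/(e-1)$ are those of deterministic and randomized ski rental [11], [12], and our trade-off curves have the same form as those in [13]. Here the improvement comes from discounting: our policies are deterministic, and the lower bounds allow randomization. The first policy is a discrete relative of the Azéma–Yor martingales [14]. The characterization is in the spirit of Blackwell's approachability theorem [15], and its proof uses the "be the leader" argument of [16].

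Section II reviews the risk measures, and Section III formulates the problem. Section IV presents the simple policy. Section V characterizes the attainable curves. Section VI derives the two factors, and Section VII shows that they are optimal. Section VIII concludes. The proofs are in the appendices.

## II. Preliminaries

Let $Z$ be a random cost with values in $[0,H]$ under a probability measure $\mathbb P$. The *entropic risk measure* (ERM) at temperature $\theta>0$ is
$$\mathrm{ERM}_\theta(Z)=\theta\ln\mathbb E\,e^{Z/\theta}=\max_{Q}\{\mathbb E_QZ-\theta D_{KL}(Q\parallel\mathbb P)\},\tag{1}$$
where the second equality is the Gibbs variational formula [17]. We set $\mathrm{ERM}_\infty(Z)=\mathbb EZ$. By (1), $\mathrm{ERM}_\theta(Z)$ is convex and nonincreasing in $\theta$. The maximizer satisfies $D_{KL}(Q\parallel\mathbb P)\le H/\theta$. Hence ERM is locally Lipschitz in $\theta$, uniformly over such $Z$.

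Throughout, we write $r=\ln(1/\alpha)$. The definition and dual representation of EVaR [1] are
$$\mathrm{EVaR}_\alpha(Z)=\inf_{\theta>0}\{\mathrm{ERM}_\theta(Z)+\theta r\}=\sup\{\mathbb E_QZ: D_{KL}(Q\parallel\mathbb P)\le r\}.\tag{2}$$

We use Ville's inequality [18]: a nonnegative martingale that starts at $1$ ever reaches $e^y$ with probability at most $e^{-y}$. We also use the following standard bound.

**Lemma 1.** *Suppose that $X\ge0$ and $\mathbb P(X>y)\le e^{-y}$ for all $y\ge0$. If $D_{KL}(Q\parallel\mathbb P)\le r$, then $\mathbb E_QX\le1+r+\sqrt{2r}$.*

*Proof.* See Appendix A. □

## III. EVaR Optimization with an Unknown Confidence Level

Consider an MDP with finite state space $\mathcal X$, finite action space $\mathcal A$, known kernel $P$, initial state $x_0$ and costs $C(x,a,x')\in[0,1]$. Policies $\mu$ may be randomized and history-dependent. Let
$$Z_k=\sum_{j<k}w_jC(x_j,a_j,x_{j+1}),\qquad Z=Z_\infty,\qquad H=\sum_{j\ge0}w_j .$$
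In the *discounted* case, $w_j=\gamma^j$ with $\gamma\in(0,1)$. In the *finite-horizon* case, $w_j=1$ for $j<T$ and $w_j=0$ afterwards.

**Definition 1.** *Let $J^*=\inf_\mu\mathbb E^\mu Z$. The premium of $\mu$ and the optimal premium are*
$$R_\mu(r)=\mathrm{EVaR}^\mu_{e^{-r}}(Z)-J^*,\qquad p(r)=\inf_\mu R_\mu(r).$$

The policy in the definition of $p(r)$ may depend on $r$. Our goal is one policy for which $R_\mu(r)$ is comparable with $p(r)$ throughout. By (2), this is a robustness guarantee. If the true dynamics, Markovian or not, give the trajectories of $\mu$ a law at divergence $r$ from the nominal law, then the true expected cost is at most $J^*+R_\mu(r)$.

For $\theta\in(0,\infty]$, let $V_k^\theta(x)$ be the optimal $\mathrm{ERM}_\theta$ of $Z-Z_k$ when $x_k=x$. These functions satisfy the Bellman equation [5], [6]
$$V_k^\theta(x)=\min_a\ \theta\ln\sum_{x'}P(x'|x,a)\exp\frac{w_kC(x,a,x')+V_{k+1}^\theta(x')}{\theta},\tag{3}$$
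which becomes the risk-neutral equation at $\theta=\infty$. Let $a_k^\theta(x)$ be a minimizer. When $a_k=a_k^\theta(x_k)$ and $\theta<\infty$, the worst-case likelihood ratio of the observed transition is
$$\xi_k^\theta=\exp\frac{w_kC(x_k,a_k,x_{k+1})+V_{k+1}^\theta(x_{k+1})-V_k^\theta(x_k)}{\theta}.\tag{4}$$
By (3), it has conditional mean one.

Let $v(\theta)=V_0^\theta(x_0)-J^*$. This function is bounded, continuous and nonincreasing, and it tends to $0$ as $\theta\to\infty$. Exchanging two infima gives
$$p(r)=\inf_{\theta>0}\{v(\theta)+\theta r\}.\tag{5}$$
Thus $p$ is concave and nondecreasing, with $p(0)=0$.

A policy can adapt only if its early decisions are not irreversible. The next quantity measures this.

**Definition 2.** *The span of the MDP is*
$$D=\max\Big\{1,\ \sup_{k,\theta,x,x'}\big(V_k^\theta(x)-V_k^\theta(x')\big)\Big\}.$$

Our theorems hold for every MDP, and they are informative when $D$ is small compared with the premium. The premium can be of order $H$, whereas $D$ is often independent of the horizon.

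**Lemma 2.** *(1) Suppose that under every deterministic Markov policy, every $n$-step transition probability is at least $q>0$. Then $D\le n/q$.*

*(2) Suppose that for all $x,x'$ some policy leads from $x$ to $x'$ in exactly $n$ steps with probability one. Then $D\le n$.*

*Proof.* See Appendix A. □

For $0\le k\le m\le\infty$, with $V^\theta_\infty=0$, define
$$G_{k,m}(\theta)=V_k^\theta(x_0)-V_m^\theta(x_0),\qquad g_{k,m}(\theta)=G_{k,m}(\theta)-G_{k,m}(\infty),\qquad Y_k=Z_k-G_{0,k}(\infty).$$
The function $g_{k,m}$ is the share of $v$ that belongs to the time window $[k,m)$. It is additive over adjacent windows, and $g_{0,\infty}=v$. The process $Y_k$ is the excess cost so far, with $Y_0=0$ and $Y_k\to Y_\infty=Z-J^*$.

**Lemma 3.** *The following properties hold.*

*(1) For every policy, $\mathrm{ERM}_\theta(Y_m)\ge\mathrm{ERM}_\theta(Y_k)+g_{k,m}(\theta)-2D$.*

*(2) If $\theta\le\theta'\le\infty$, then $g_{k,m}(\theta')\le g_{k,m}(\theta)+2D$.*

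*(3) If $\theta,m<\infty$ and $a_j=a_j^\theta(x_j)$ for $k\le j<m$, then*
$$Y_m-Y_k\le g_{k,m}(\theta)+\theta\sum_{j=k}^{m-1}\ln\xi_j^\theta+2D.$$

*(4) On every trajectory, $Y_{k+1}-Y_k\le2D$ and $\theta\ln\xi_k^\theta\le2D$.*

*Proof.* See Appendix A. □

## IV. Lowering the Confidence Level on Evidence

Property (3) says that a large cost forces the product of the ratios $\xi$ to be large. By Ville's inequality, this is unlikely under the nominal model. We can therefore treat the reciprocal of the product as a $p$-value and use it to select the confidence level.

**Algorithm 1: EVaR control with a decreasing level**

1. Fix $\eta>0$. Let $r_0=0$ and $r_i=(1+\eta)^{i-1}$ for $i\ge1$. For $i\ge1$, let $\theta_i$ minimize $v(\theta)+\theta r_i$ over $\theta\ge D/r_i$.
2. Start in stage $i=1$ with $y=1$.
3. At time $k$, play $a_k^{\theta_i}(x_k)$, observe $x_{k+1}$, and set $y\leftarrow y/\xi_k^{\theta_i}$.
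4. If $y\le e^{-r_i}$, set $y\leftarrow e^{-r_i}$ and then $i\leftarrow i+1$. Return to Step 3.

**Theorem 1.** *In both the discounted and the finite-horizon case, the policy $\mu$ of Algorithm 1 satisfies, for all $r\ge0$,*
$$R_\mu(r)\le2p(\hat r)+7D\,(1+\log_{1+\eta}\hat r),\qquad \hat r=1+(1+\eta)(1+r+\sqrt{2r}).$$

*Proof.* See Appendix B. □

By concavity, $p(\hat r)\le(\hat r/r)\,p(r)$, so the factor tends to $2(1+\eta)$ as $\alpha\to0$. One copy of $p$ pays for the losses suffered while the evidence is collected. The other pays for the caution that follows. To do better, a policy must also be able to relax when the evidence stops growing.

## V. Attainable EVaR Curves

For any policy, $\mathrm{ERM}_\theta(Y_k)$ is convex in $\theta$. By Lemma 3, it grows over a window by at least $g_{k,m}(\theta)-2D$. The function $g_{k,m}$ need not be convex, because different temperatures use different actions. The following definition records these two constraints.

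**Definition 3.** *Let $\Delta\ge D$. A concave nondecreasing function $u:[0,\infty)\to[0,\infty)$ is $\Delta$-admissible if there are convex nonincreasing real functions $0=B_0\le B_1\le B_2\le\cdots$ on $(0,\infty)$ such that*
$$B_m(\theta)-B_k(\theta)\ge g_{k,m}(\theta)-\Delta\qquad(k\le m<\infty,\ \theta>0),\tag{6}$$
$$\inf_{\theta>0}\{B_k(\theta)+\theta r\}\le u(r)\qquad(k\ge0,\ r\ge0).\tag{7}$$

The definition involves only the optimal values at the individual temperatures. It does not ask that any one policy achieve them together. Nevertheless, it describes what one policy can achieve.

**Theorem 2.** *There is an absolute constant $c$ for which the following holds in both the discounted and the finite-horizon case.*

*(1) For every policy $\mu$, the function $R_\mu+4D$ is $6D$-admissible.*

*(2) If $u$ is $\Delta$-admissible and $\varepsilon\in(0,1]$, then some deterministic policy $\mu$ satisfies, for all $r\ge0$,*
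$$R_\mu(r)\le(1+\varepsilon)\,u(r+c\varepsilon^{-4})+c\Delta\varepsilon^{-3}\ln^3(r+c\varepsilon^{-4}).$$

*Proof.* See Appendix C. □

The policy in part (2) is given by Algorithm 2. It keeps a total $\rho_k$ of evidence against the nominal model, and it follows the temperature that is best in hindsight for that total.

**Algorithm 2: Attaining an admissible curve**

1. Set $\eta=\varepsilon/16$, $\sigma=u(1)+\Delta$ and $\rho_0=1$. For $0<\theta\le\sigma$, let
$$\omega(\theta)=1+\frac{\eta}{3+\ln(\sigma/\theta)},\qquad F_k(\theta)=\eta\sigma+B_k(\theta)+\theta\rho_k .$$
At time $k$, let $\theta_k^*$ minimize $F_k/\omega$ over $(0,\sigma]$. Open a phase at time $0$.
2. When a phase is opened at time $k$, set $\tau=e^\eta\theta_k^*$ and $L=0$.
3. At each time $j$ of this phase, play $a_j^\tau(x_j)$ and observe $x_{j+1}$. Set $L\leftarrow L+\ln\xi_j^\tau$ and $\rho_{j+1}=\max\{\rho_j,\rho_k+L\}$.
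4. If $|\ln(\theta_{j+1}^*/\theta_k^*)|>\eta$, open a new phase at time $j+1$. Otherwise continue the phase.

Each change of temperature costs $O(\Delta)$, so changes must be rare. This is the purpose of $\omega$. It is nearly constant, so it barely affects the minimum. It is also strictly concave, so the minimizer cannot move far unless the minimum grows by a definite factor.

## VI. The Price of an Unknown Level

It remains to find admissible curves close to $p$. For a finite horizon, the premium accrues almost uniformly in time, and admissibility takes a simple form.

**Lemma 4.** *In the finite-horizon case, let $b\ge v$ be a convex nonincreasing real function. Then $u(r)=\inf_\theta\{b(\theta)+\theta r\}$ is $12D$-admissible.*

*Proof.* See Appendix D. □

Conversely, every $R_\mu$ has this form, with $b(\theta)=\mathrm{ERM}^\mu_\theta(Z)-J^*$. Up to the errors in Theorem 2, the attainable curves therefore correspond to the convex majorants of $v$.

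Under discounting, the effective temperature changes with time, and this smooths the optimal curve.

**Lemma 5.** *In the discounted case, the greatest convex minorant $A$ of $v$ satisfies $v-4D\le A\le v$.*

*Proof.* See Appendix D. □

Near-convexity of $v$ does not make $p$ attainable, since Definition 3 constrains every partial sum. It does lower the price. For $\lambda>0$, define
$$\kappa(\lambda)=\begin{cases}\dfrac{\lambda}{1-e^{-\lambda}}&\text{in the discounted case,}\\[2mm] 1+\lambda&\text{in the finite-horizon case.}\end{cases}$$

**Theorem 3.** *There is an absolute constant $c$ such that, for every MDP, $\lambda>0$ and $\varepsilon\in(0,1]$, some deterministic policy $\mu$ satisfies, for all $r\ge0$,*
$$R_\mu(r)\le(1+\varepsilon)\,\kappa(\lambda)\,p\Big(\frac{r+c\varepsilon^{-4}}{\lambda}\Big)+cD\varepsilon^{-3}\ln^3(r+c\varepsilon^{-4}).$$

*Proof.* See Appendix D. □

Take $\lambda=1$. For $r\ge c\varepsilon^{-5}$, concavity gives $p(r+c\varepsilon^{-4})\le(1+\varepsilon)p(r)$. After rescaling $\varepsilon$, we obtain in the discounted case a single policy with
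$$\mathrm{EVaR}^\mu_\alpha(Z)-J^*\le\Big(\frac e{e-1}+\varepsilon\Big)\Big(\inf_{\mu'}\mathrm{EVaR}^{\mu'}_\alpha(Z)-J^*\Big)+O\big(D\varepsilon^{-3}(\ln\ln\tfrac1\alpha)^3\big)$$
for all $\alpha\le\exp(-c'\varepsilon^{-5})$, where $c'$ is absolute. Other values of $\lambda$ trade the factor against the level. As $\lambda\to0$, the factor tends to $1$, while the benchmark moves to the more cautious level $\alpha^{1/\lambda}$.

## VII. A Matching Example

Consider an MDP with states $0$ and $1$ and the same two actions in each state. The *safe* action leads to state $0$ at cost $\delta\in(0,1)$. The *risky* action leads to state $1$ at cost $1$ with probability $q$, and otherwise to state $0$ at no cost. The value functions do not depend on the state, so $D=1$.

**Theorem 4.** *Fix one of the two cases, $\lambda>0$ and $K<\kappa(\lambda)$. There are $\delta,q,\varepsilon>0$ with the following property. For every $\gamma\in(0,1)$, respectively every $T\ge1$, and every randomized history-dependent policy $\mu$, some $r\in[0,H/\varepsilon]$ satisfies*
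$$R_\mu(r)>K\,p(r/\lambda+\varepsilon H)+\varepsilon H .$$

*Proof.* See Appendix E. □

The shift and the additive term here are linear in $H$. For $r\le H/\varepsilon$, those in Theorem 3 are constant and polylogarithmic in $H$, respectively. Letting $H\to\infty$ shows that $\kappa(\lambda)$ cannot be lowered for any $\lambda$.

**Remark 1.** *Without an additive term, no factor is possible. Fix $K$ and a shift $r_0$, and take $T=1$ and $q<\delta<1/(K+1)$. A policy that is risky with positive probability has $R_\mu(r)\to1-q>K\delta\ge K\sup p$ as $r\to\infty$. The safe policy has premium $\delta-q$ at every level, while $p(r+r_0)\to0$ as $q\to0$ for each fixed $r$.*

## VIII. Conclusion

We have studied EVaR optimization when the confidence level, and hence the size of the model error, is unknown. Up to an arbitrarily small relative loss, a shift of the level and a term proportional to the span, we have characterized the EVaR curves that one policy can attain. In the same sense, the price of not knowing the level is exactly $e/(e-1)$ under discounting and exactly $2$ for a finite horizon.

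Several questions remain. The constants in Theorem 2 are large, so Algorithm 1 has the better guarantee at moderate levels, and the optimal dependence on $\varepsilon$ is open. It would also be useful to compete with the optimal conditional value-at-risk, and to learn the nominal kernel from samples.

## References

[1] A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *Journal of Optimization Theory and Applications*, vol. 155, pp. 1105–1123, 2012.

[2] X. Ni and L. Lai, "EVaR optimization for risk-sensitive reinforcement learning," manuscript, University of California, Davis.

[3] Y. Chow, A. Tamar, S. Mannor, and M. Pavone, "Risk-sensitive and robust decision-making: A CVaR optimization approach," in *Proc. NeurIPS*, 2015.

[4] J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik, "On dynamic programming decompositions of static risk measures in Markov decision processes," in *Proc. NeurIPS*, 2023.

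[5] J. L. Hau, M. Petrik, and M. Ghavamzadeh, "Entropic risk optimization in discounted MDPs," in *Proc. AISTATS*, 2023.

[6] K.-J. Chung and M. J. Sobel, "Discounted MDP's: Distribution functions and exponential utility maximization," *SIAM Journal on Control and Optimization*, vol. 25, pp. 49–62, 1987.

[7] A. Marthe, S. Bounan, A. Garivier, and C. Vernade, "Efficient risk-sensitive planning via entropic risk measures," arXiv:2502.20423, 2025.

[8] D. K. Ganguly and J. Křetínský, "Quantifying risk under evolving uncertainty: Belief-dependent robustness for safe sequential decision making," arXiv:2608.17574, 2026.

[9] G. Goel, N. Agarwal, K. Singh, and E. Hazan, "Best of both worlds in online control: Competitive ratio and policy regret," in *Proc. Learning for Dynamics and Control*, 2023.

[10] N. Shimkin, "Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing," *Advances in Applied Probability*, vol. 25, 1993.

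[11] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.

[12] Z. Lotker, B. Patt-Shamir, and D. Rawitz, "Rent, lease, or buy: Randomized algorithms for multislope ski rental," *SIAM Journal on Discrete Mathematics*, vol. 26, 2012.

[13] M. Purohit, Z. Svitkina, and R. Kumar, "Improving online algorithms via ML predictions," in *Proc. NeurIPS*, 2018.

[14] J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," in *Séminaire de Probabilités XIII*, Springer, 1979.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

[16] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, 2005.

[17] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

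[18] J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939.

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* For $t\in(0,1)$, the tail bound gives
$$\ln\mathbb Ee^{tX}\le-\ln(1-t)\le t+\frac{t^2}{2(1-t)}.$$
Applying (1) to truncations of $X$ yields $\mathbb E_QX\le r/t+1+t/(2(1-t))$. Take $t=\sqrt{2r}/(1+\sqrt{2r})$, or let $t\to0$ if $r=0$.

*Lemma 2.* Fix $\theta$, and let $S_k=\max V_k^\theta-\min V_k^\theta$. Iterating (3) shows that $V_k^\theta(x)$ is the optimal ERM of the next $n$ costs plus $V^\theta_{k+n}(x_{k+n})$.

In case (1), ERM lies between the mean and the maximum, so
$$\min V_{k+n}^\theta+qS_{k+n}\le V_k^\theta(x)\le n+\max V_{k+n}^\theta .$$
Hence $S_k\le n+(1-q)S_{k+n}$. Since $S_k$ is bounded, $S_k\le n/q$.

In case (2), steering to a minimizer of $V^\theta_{k+n}$ gives $\min V_{k+n}^\theta\le V_k^\theta(x)\le n+\min V_{k+n}^\theta$.

*Lemma 3.* Let $W^\theta(x)$ be the optimal $\mathrm{ERM}_\theta$ of $Z_m-Z_k$ when $x_k=x$. The right side of (3) is monotone in $V_{k+1}^\theta$ and commutes with adding constants. Therefore
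$$W^\theta(x)+\min V_m^\theta\le V_k^\theta(x)\le W^\theta(x)+\max V_m^\theta .$$
It follows that
$$|W^\theta(x_0)-G_{k,m}(\theta)|\le D,\qquad W^\theta(x)\ge G_{k,m}(\theta)-2D\quad\text{for all }x.\tag{8}$$

Conditioning on the history at time $k$ gives $\mathrm{ERM}_\theta(Z_m)\ge\mathrm{ERM}_\theta(Z_k)+\min W^\theta$, which proves property (1). Property (2) follows from (8), because $W^\theta(x_0)$ is nonincreasing in $\theta$.

Summing the logarithm of (4) gives
$$Z_m-Z_k=V_k^\theta(x_k)-V_m^\theta(x_m)+\theta\sum_{j=k}^{m-1}\ln\xi_j^\theta .$$
Replacing both states by $x_0$ proves property (3).

Finally, $V_k^\theta(x)\ge\min V_{k+1}^\theta$ for all $x$ and $\theta$. Both quantities in property (4) are therefore at most $1+D\le2D$.

## Appendix B: Proof of Theorem 1

The minimizers $\theta_i$ exist because $v$ is bounded and continuous. Since $v$ is nonincreasing, the restriction $\theta\ge D/r_i$ costs at most $D$:
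$$v(\theta_i)+\theta_ir_i\le p(r_i)+D.$$
Together with $\theta_ir_i\ge D$ and (5), this gives
$$v(\theta_i)\le p(r_i),\qquad\theta_i(r_i-r_{i-1})\le p(r_i)-p(r_{i-1})+D.\tag{9}$$

The sequence $\theta_i$ is nonincreasing. Indeed, if $\theta_{i+1}>\theta_i$, then both points are feasible in both problems. Adding the two optimality inequalities gives $(\theta_{i+1}-\theta_i)(r_{i+1}-r_i)\le0$, a contradiction.

Stage $i$ ends when the product of its ratios $\xi$ reaches $e^{r_i-r_{i-1}}$. Let $I$ be the last stage entered. Ville's inequality, applied to each stage conditionally on its past, gives $\mathbb P(I>i)\le e^{-r_i}$. Thus $I$ is finite almost surely, and $r_{I-1}$ satisfies the hypothesis of Lemma 1.

Suppose that stage $i\le I$ occupies $[k,m)$. By Lemma 3(4), every partial sum of $\theta_i\ln\xi_j^{\theta_i}$ in this stage is at most $\theta_i(r_i-r_{i-1})+2D$. Properties (3) and (2) then give
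$$Y_m-Y_k\le g_{k,m}(\theta_I)+\theta_i(r_i-r_{i-1})+6D.$$
For the last stage, this follows by letting $m\to\infty$. Summing over the stages and using (9),
$$Z-J^*\le v(\theta_I)+p(r_I)+7DI\le2p(r_I)+7D(1+\log_{1+\eta}r_I).$$

The right side is concave and increasing in $r_I$. Since $r_I\le1+(1+\eta)r_{I-1}$, Lemma 1 gives $\mathbb E_Qr_I\le\hat r$ whenever $D_{KL}(Q\parallel\mathbb P)\le r$. Jensen's inequality and (2) complete the proof.

## Appendix C: Proof of Theorem 2

*Part (1).* Let $E_k(\theta)=\mathrm{ERM}^\mu_\theta(Y_k)$, which is convex and nonincreasing in $\theta$. Lemma 3(2) with $\theta'=\infty$ gives $g_{k,m}\ge-2D$. By Lemma 3(1),
$$E_m-E_k\ge g_{k,m}-2D\ge-4D\qquad(k\le m\le\infty).$$

Put $B_k=\max_{j\le k}E_j$. These functions are convex and nonincreasing in $\theta$, they are nondecreasing in $k$, and $B_0=0$. We have $E_k\le B_k\le E_k+4D$, which gives (6) with $\Delta=6D$. We also have $B_k\le E_\infty+4D$, which gives (7) for $u=R_\mu+4D$. By (2), this $u$ is nonnegative, concave and nondecreasing.

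*Part (2).* We analyze Algorithm 2 in five steps. Note that $\eta\le1/16$, that $\rho_k\ge1$, and that $F_k$ is nondecreasing in $k$. Write $\Lambda(\theta)=3+\ln(\sigma/\theta)$. On $(0,\sigma]$,
$$1\le\omega\le e^\eta\le2,\qquad\omega'=\frac{\eta}{\theta\Lambda^2},\qquad-\omega''=\frac{\eta(1-2/\Lambda)}{\theta^2\Lambda^2}\ge\frac{\eta}{3\theta^2\Lambda^2}.\tag{10}$$

**Step 1: the minimizer.** The right derivative of $F_k$ is at most $\rho_k$, and $F_k\ge\eta\sigma$. With $z=\theta/\sigma\le1$, we have $z\Lambda^2\le10\sqrt z$. Hence
$$F_k'\omega-F_k\omega'\le2\rho_k-\frac{\eta^2}{10\sqrt z}.$$
So $F_k/\omega$ is strictly decreasing where $z<\eta^4/(400\rho_k^2)$. Its minimum $M_k$ is therefore attained, and
$$\Lambda(\theta_k^*)+1\le10+4\ln(\rho_k/\eta)\le9\ln(\rho_k/\eta).\tag{11}$$

Concavity and $u(0)\ge0$ give $u(\rho)\le\rho u(1)<\sigma\rho$ for $\rho\ge1$. Temperatures above $\sigma$ thus play no role in (7) at $r=\rho_k$. Consequently,
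$$\eta\sigma/2\le M_k\le\eta\sigma+u(\rho_k)\le2\sigma\rho_k.\tag{12}$$
The sequence $M_k$ is nondecreasing.

**Step 2: the number of phases.** Suppose that a phase opens at time $k$ and the next one at time $m$. The convex function $F_k$ lies above $M_k\omega$ and touches it at $\theta_k^*$. Comparing one-sided derivatives at $\theta_k^*$ in the direction of any $\theta\in(0,\sigma]$ gives
$$F_k(\theta)\ge M_k\big(\omega(\theta)+d(\theta)\big),\qquad d(\theta)=\omega(\theta_k^*)+\omega'(\theta_k^*)(\theta-\theta_k^*)-\omega(\theta).$$

The function $d$ is convex, and it vanishes together with its derivative at $\theta_k^*$. One of the points $e^{\pm\eta}\theta_k^*$ lies between $\theta_k^*$ and $\theta_m^*$. Integrating (10) twice up to that point gives
$$d(\theta_m^*)\ge\frac{\eta\,(e^{\pm\eta}-1\mp\eta)}{3(\Lambda(\theta_k^*)+1)^2}\ge\frac{\eta^3}{9(\Lambda(\theta_k^*)+1)^2}.$$
Using $F_m\ge F_k$, $\omega\le2$ and (11), we obtain
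$$M_m\ge M_k\Big(1+\frac{\eta^3}{1458\ln^2(\rho_k/\eta)}\Big).$$

By (12), $M_k/M_0\le4\rho/\eta$ as long as $\rho_k\le\rho$. For each $\rho\ge1$, the number of phases opened at times with $\rho_k\le\rho$ is therefore at most
$$N(\rho)=6000\,\eta^{-3}\ln^3(\rho/\eta).$$
The function $N$ is increasing and concave on $[1,\infty)$, because $\ln(\rho/\eta)\ge2$.

**Step 3: the cost of a trajectory.** Consider a phase opened at time $k$, and a time $j\ge k$ before the next phase opens. Then $\theta_j^*\le\tau\le e^{2\eta}\theta_j^*$, and the value of $L$ at time $j$ is at most $\rho_j-\rho_k$. Hence
$$\begin{aligned}Y_j-Y_k&\overset{(a)}{\le}g_{k,j}(\theta_j^*)+e^{2\eta}\theta_j^*(\rho_j-\rho_k)+4D\\&\overset{(b)}{\le}e^{2\eta}\big(F_j(\theta_j^*)-F_k(\theta_j^*)\big)+5\Delta\\&\overset{(c)}{\le}e^{3\eta}(M_j-M_k)+5\Delta.\end{aligned}$$
Here (a) uses properties (3) and (2) of Lemma 3. Step (b) uses (6) and $B_j\ge B_k$. Step (c) uses $F_j(\theta_j^*)=M_j\omega(\theta_j^*)$ and $F_k\ge M_k\omega$.

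The last transition of a phase adds at most $2D$, by Lemma 3(4). Summing over phases gives, for every $j$,
$$Y_j\le e^{3\eta}\big(\eta\sigma+u(\rho_j)\big)+7\Delta N(\rho_j).\tag{13}$$

**Step 4: the tail of the evidence.** Let $\ell_n\ge0$ be the supremum of $L$ in phase $n$, with $\ell_n=0$ if that phase is never opened. Then $\rho_\infty=1+\sum_n\ell_n$. By Ville's inequality, the conditional mean of $e^{(1-\eta)\ell_n}$, given the history at the opening of phase $n$, is at most $1/\eta$.

Let $\rho\ge1$. If $\rho_\infty>\rho$, Step 2 shows that $1+\sum_{n\le N(\rho)}\ell_n>\rho$. Markov's inequality gives
$$\mathbb P(\rho_\infty>\rho)\le\eta^{-N(\rho)}e^{-(1-\eta)(\rho-1)}\le e^{\Gamma-(1-2\eta)\rho},$$
where
$$\Gamma=\sup_{\rho\ge1}\{1+N(\rho)\ln(1/\eta)-\eta\rho\}\ge1.$$
Since $N(\rho)\ln(1/\eta)=O(\eta^{-3.2}\rho^{0.1})$, we have $\Gamma=O(\eta^{-4})$.

Thus $\rho_\infty$ is finite almost surely, and Lemma 1 applies to $((1-2\eta)\rho_\infty-\Gamma)^+$. If $D_{KL}(Q\parallel\mathbb P)\le r$, then
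$$\mathbb E_Q\rho_\infty\le\frac{\Gamma+1+r+\sqrt{2r}}{1-2\eta}\le(1+4\eta)\bar r,\qquad\bar r=r+\Gamma+1+1/\eta,$$
where we used $\sqrt{2r}\le\eta r+1/\eta$.

**Step 5: conclusion.** Let $j\to\infty$ in (13), and apply Jensen's inequality under $Q$. We have $u(1)\le u(\bar r)$, $u((1+4\eta)\bar r)\le(1+4\eta)u(\bar r)$ and $\bar r\ge1/\eta$. By (2),
$$R_\mu(r)\le e^{3\eta}(1+5\eta)\,u(\bar r)+O(\Delta\eta^{-3}\ln^3\bar r).$$
Finally, $e^{3\eta}(1+5\eta)\le1+16\eta=1+\varepsilon$ and $\bar r=r+O(\varepsilon^{-4})$. All implied constants are absolute.

## Appendix D: Proofs of Lemmas 4 and 5 and Theorem 3

*Lemma 4.* Fix $\theta\in(0,\infty]$, and let $\varphi(n)=V_{T-n}^\theta(x_0)$ for $0\le n\le T$. By time homogeneity and (8),
$$|\varphi(n+n')-\varphi(n)-\varphi(n')|\le D\qquad(n+n'\le T).$$
The function $\chi(n)=\varphi(n)-n\varphi(T)/T$ satisfies the same inequality, and $\chi(T)=0$.

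Let $S=\max|\chi|$. For $n\le T/2$, we have $2|\chi(n)|\le S+D$. For $n>T/2$, we have $|\chi(n)|\le|\chi(T-n)|+D$. Hence $S\le(S+3D)/2$, so $S\le3D$.

Applying this at $\theta$ and at $\infty$ gives
$$g_{k,m}(\theta)\le\frac{m-k}{T}\,v(\theta)+12D\qquad(k\le m\le T).$$
The values vanish from time $T$ on, and $b\ge v\ge0$. Therefore $B_k=\min\{k/T,1\}\,b$ satisfies Definition 3.

*Lemma 5.* For $s>0$, let
$$\Phi(s,\theta)=s\,v(\theta/s)=\inf_\mu\mathrm{ERM}^\mu_\theta(sZ)-sJ^*.$$
Both terms of the last difference are nondecreasing and $H$-Lipschitz in $s$, so $\Phi$ is $H$-Lipschitz in $s$. Stationarity gives $V_k^\theta=\gamma^kV_0^{\theta/\gamma^k}$, and hence
$$g_{k,m}(\theta)=\Phi(\gamma^k,\theta)-\Phi(\gamma^m,\theta).\tag{14}$$

Every $s\in(0,1]$ is within $1-\gamma=1/H$ of some $\gamma^m$. Lemma 3(2) with $k=0$ therefore yields
$$v(\theta')-s\,v(\theta'/s)\le v(\theta)-s\,v(\theta/s)+4D\qquad(\theta\le\theta',\ 0<s\le1).\tag{15}$$
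Subtracting an affine function from $v$ changes both sides of (15) by the same constant.

Take $t_1<t_2<t_3$, and let $\chi$ be $v$ minus the affine function that agrees with $v$ at $t_1$ and $t_3$. We claim that $\chi(t_2)\le4D$. We may assume that $\chi(t_2)>0$. By continuity, we may then shrink the interval around $t_2$ so that $\chi\ge0$ on $[t_1,t_3]$ and $\chi$ still vanishes at both ends.

Apply (15) to $\chi$ with $\theta=t_1$, $\theta'=t_2$ and $s=t_2/t_3$. Since $t_1t_3/t_2\in[t_1,t_3]$,
$$\chi(t_2)\le-s\,\chi(t_1t_3/t_2)+4D\le4D.$$
In one dimension, the greatest convex minorant at a point is the infimum of the function value and the chord values there. This proves the lemma.

*Theorem 3.* By Theorem 2, it suffices to show that $u(r)=\kappa(\lambda)p(r/\lambda)$ is $12D$-admissible. Let $A$ be the greatest convex minorant of $v$. It is nonnegative, convex and bounded on $(0,\infty)$, and hence nonincreasing. Put
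$$\beta=\kappa(\lambda)/\lambda>1,\qquad b(\theta)=\kappa(\lambda)A(\theta/\beta).$$
Substituting $\theta=\beta t$ and using (5),
$$\inf_\theta\{b(\theta)+\theta r\}=\kappa(\lambda)\inf_t\{A(t)+tr/\lambda\}\le u(r).\tag{16}$$

In the finite-horizon case, $\beta=1+1/\lambda$. Since $v$ is nonnegative and nonincreasing, $t\mapsto v(\theta)(1-t/\theta)$ is an affine minorant of $v$ for each $\theta$. Evaluating it at $t=\theta/\beta$ gives $A(\theta/\beta)\ge v(\theta)/(1+\lambda)$, that is, $b\ge v$. Lemma 4 and (16) finish this case.

In the discounted case, $\ln(\beta/(\beta-1))=\lambda$. Define
$$B_k(\theta)=\beta A(\theta/\beta)\,\ln\frac{\beta-\gamma^k}{\beta-1}.$$
These functions are convex and nonincreasing, and $0=B_0\le B_1\le\cdots\le b$. So (7) follows from (16).

To check (6), fix $\theta$ and let $\psi(s)=sA(\theta/s)$. As a perspective of $A$, this function is convex and nonnegative on $(0,\infty)$. For $s<\beta$, its right derivative satisfies
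$$\psi'(s)\le\frac{\psi(\beta)-\psi(s)}{\beta-s}\le\frac{\psi(\beta)}{\beta-s}.$$
By (14) and Lemma 5,
$$g_{k,m}(\theta)-4D\le\psi(\gamma^k)-\psi(\gamma^m)\le\psi(\beta)\int_{\gamma^m}^{\gamma^k}\frac{ds}{\beta-s}=B_m(\theta)-B_k(\theta).$$

## Appendix E: Proof of Theorem 4

Since $p\ge0$, we may increase $K$ and assume that $\beta=K/\lambda$ satisfies $1<\beta<\kappa(\lambda)/\lambda$. Let
$$\theta_\pm=\frac{1\pm\delta}{\ln(1/q)},\qquad\nu=\frac{\theta_-}{\theta_+},\qquad\bar\theta=\beta\theta_+,$$
and take $0<\varepsilon\le\theta_-$.

We first bound the benchmark. The policy that is always safe has cost $\delta H$. The policy that is always risky satisfies
$$\mathrm{ERM}_{\theta_+}(Z)\le\sum_k\theta_+q\,(e^{w_k/\theta_+}-1)\le\zeta_0H,\qquad\zeta_0=\theta_+q^{\delta/(1+\delta)}.$$
Since $0\le J^*\le qH$, we get $p(r)\le\min\{\delta H,\ \theta_+r+\zeta_0H\}$.

Now suppose that, for some horizon, a policy satisfies
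$$R_\mu(r)\le Kp(r/\lambda+\varepsilon H)+\varepsilon H\qquad\text{for all }r\in[0,H/\varepsilon].$$
For $\theta\ge\varepsilon$, the maximizer in (1) has some divergence $r\le H/\varepsilon$, and so $\mathrm{ERM}_\theta(Z)\le J^*+R_\mu(r)-\theta r$. With $\zeta=q+\varepsilon+K(\theta_+\varepsilon+\zeta_0)$, the two bounds on $p$ give
$$\mathrm{ERM}_{\bar\theta}(Z)\le\zeta H,\qquad\mathrm{ERM}_\varepsilon(Z)\le(K\delta+\zeta)H.\tag{17}$$
The same bounds hold for every $Z_k\le Z$.

For $0<\theta<\bar\theta$, define
$$f_k(\theta)=\frac{\mathrm{ERM}_\theta(Z_k)-\zeta H}{\bar\theta-\theta}.$$
The numerator is convex in $\theta$ and nonpositive at $\bar\theta$. Hence $f_k$ is nonincreasing in $\theta$.

Let $t_k=w_k\theta_-$, and let $n$ be the number of indices with $t_k\ge\varepsilon$. For $k<n$, both actions give the weighted cost of step $k$ an ERM of at least $\delta w_k$ at temperature $t_k$. For the risky action, this holds because its ERM is at least $w_k-t_k\ln(1/q)=\delta w_k$. Conditioning on the history and the action, we get
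$$f_{k+1}(t_k)\ge f_k(t_k)+\frac{\delta w_k}{\bar\theta-t_k}.$$

The sequence $t_k$ is nonincreasing, so these inequalities can be chained. Together with (17), they give
$$\frac{K\delta H}{\bar\theta-\varepsilon}\ge f_n(\varepsilon)\ge-\frac{\zeta H}{\bar\theta-\theta_-}+\sum_{k<n}\frac{\delta w_k}{\bar\theta-t_k}.$$
Multiplying by $\theta_+/(\delta H)$,
$$\frac{K}{\beta-\varepsilon/\theta_+}+\frac{\zeta}{\delta(\beta-\nu)}\ \ge\ \frac1H\sum_{k<n}\frac{w_k}{\beta-\nu w_k}\ \ge\ \begin{cases}\displaystyle\int_{\varepsilon/\theta_-}^1\frac{ds}{\beta-\nu s}&\text{(discounted),}\\[3mm]\dfrac1{\beta-\nu}&\text{(finite horizon).}\end{cases}\tag{18}$$
In the discounted case, the middle term is an upper Riemann sum on $[\gamma^n,1]$, and $\gamma^n<\varepsilon/\theta_-$. In the finite-horizon case, $n=T$.

The outer terms of (18) depend on neither the horizon nor the policy. Let $\varepsilon\to0$, then $q\to0$, and then $\delta\to0$. The left side tends to $K/\beta=\lambda$. The right side tends to $\ln(\beta/(\beta-1))$ in the discounted case and to $1/(\beta-1)$ in the finite-horizon case. Because $\beta<\kappa(\lambda)/\lambda$, this limit exceeds $\lambda$ in both cases.

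Hence there are $\delta,q,\varepsilon>0$ for which the inequality between the outer terms of (18) fails. For these parameters, no horizon and no policy satisfy the supposed bound. This proves the theorem.
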